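# A short proof of the necessity of the Moreau–Rockafellar–Robinson condition in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a proper lower semicontinuous convex function on a real Banach space, finite at $\bar x$. A theorem of Ernst and Théra says that $\Phi$ is continuous at $\bar x$ if and only if the exact formula for the conjugate of $\Phi+\Psi$ holds for every function $\Psi$ of the same class that is finite at $\bar x$, and if and only if the subdifferential sum rule holds for every such $\Psi$. This note gives a short, self-contained proof. Continuity is obtained by applying the sum rule to $-\sqrt t$ on a segment, with no study of convex sets in the dual space.

*Key words and phrases.* Qualification condition, subdifferential sum rule, infimal convolution.

## 1. Introduction and notation

Unless stated otherwise, $X$ is a real Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. The proper lower semicontinuous convex functions $\Phi:X\to\mathbb R\cup\{+\infty\}$ form the class $\Gamma_0(X)$, and $\operatorname{Dom}\Phi$ is the set where $\Phi$ is finite. The conjugate and the subdifferential of $\Phi\in\Gamma_0(X)$ are

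$$\Phi^*(x^*)=\sup_{x\in X}\big(\langle x,x^*\rangle-\Phi(x)\big),$$

$$\partial\Phi(x)=\{x^*\in X^*:\ \Phi(x+h)\ge\Phi(x)+\langle h,x^*\rangle\ \text{ for all }h\in X\}.$$

These definitions give at once the Fenchel–Young relation

$$\Phi(x)+\Phi^*(x^*)-\langle x,x^*\rangle\ge0,\quad\text{with equality if and only if }x^*\in\partial\Phi(x).\tag{1}$$

We are concerned with two calculus rules for a pair $\Phi,\Psi\in\Gamma_0(X)$. The first is

$$(\Phi+\Psi)^*=\Phi^*\,\square\,\Psi^*,\tag{2}$$

where

$$(\Phi^*\,\square\,\Psi^*)(x^*)=\inf_{y^*\in X^*}\big(\Phi^*(y^*)+\Psi^*(x^*-y^*)\big).$$

This infimal convolution is called *exact* if the infimum is always attained and the resulting function is proper, convex and weak\* lower semicontinuous. The second rule is

$$\partial(\Phi+\Psi)(x)=\partial\Phi(x)+\partial\Psi(x)\qquad\text{for all }x\in X.\tag{3}$$

By the work of Moreau [6] and Rockafellar [8], both rules hold, with exactness in (2), when $\Phi$ is continuous at a point where both functions are finite. For Banach spaces, weaker sufficient conditions on $\operatorname{Dom}\Phi-\operatorname{Dom}\Psi$ are due to Rockafellar [9], Robinson [7], and Attouch and Brézis [1]. Burachik and Jeyakumar [2] gave a sufficient condition on the epigraphs of the conjugates.

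Ernst and Théra [3, Theorem 2] found a converse: if $\Phi$ is finite at $\bar x$ and the rules are to hold for every $\Psi\in\Gamma_0(X)$ finite at $\bar x$, then $\Phi$ must be continuous there. Theirs is the only earlier proof known to us. Taking $\bar x=0$, they show in two stages that the sub-level sets of $\Phi^*$ are bounded. One test function excludes half-lines from these sets. A second handles unbounded sets without half-lines. Its construction needs a separate theorem [3, Theorem 1] on functionals that do not attain their supremum on such sets, which in turn rests on a density lemma for level sets of support functions.

Our aim is to prove the same result by a direct argument in $X$. If $\Psi$ has no subgradient at $\bar x$, then (3) prevents $\bar x$ from minimizing $\Phi+\Psi$. If $\Psi$ is moreover finite only on a segment issuing from $\bar x$, a better point must lie on that segment. With $\Psi=-\sqrt t$ along the segment, this shows that a fixed sub-level set of $\Phi$ extends from $\bar x$ in every direction. Continuity then follows from the usual Baire argument. There is no distinction of cases, no conjugate to compute, and no use of the auxiliary results of [3].

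The ingredients are classical. The function $-\sqrt t$ is the standard counterexample to the sum rule (see, for instance, the introduction of [10]), and the first test function of [3] is also a negative square root, defined on a half-space. Applying (3) to the indicator function of a point is a related device, used in [5, Corollary 6.3] and [11]. The contribution of this note is the observation that the square root, placed on a segment, gives the entire converse.

Section 2 recalls the Baire argument, and Section 3 proves the theorem. We include proofs of the classical implications, so that only Baire's theorem and Hahn–Banach separation are taken for granted.

## 2. Absorbing sub-level sets in Banach spaces

The following lemma is standard (compare [9, Corollary 8B]).

**Lemma 1.** *Let $X$ be a Banach space and let $\Phi\in\Gamma_0(X)$ satisfy $\Phi(0)=0$. Suppose that for each nonzero $v\in X$ there is $t>0$ with $\Phi(tv)\le1$. Then $\Phi$ is continuous at $0$.*

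*Proof of Lemma 1.* The set

$$D=\{x\in X:\ \Phi(x)\le1\ \text{ and }\ \Phi(-x)\le1\}$$

is closed, convex and symmetric. By hypothesis and convexity, each $v\in X$ satisfies $tv\in D$ for all small $t>0$, so $X=\bigcup_{n\ge1}nD$. By Baire's theorem, $D$ contains a nonempty open set $U$. It therefore contains $\frac12(U-U)$, which is a neighbourhood of $0$.

For $0<\varepsilon\le1$, convexity gives $\Phi\le\varepsilon$ on $\varepsilon D$. Thus $\Phi$ is upper semicontinuous at $0$, and it is lower semicontinuous by assumption. $\square$

Completeness cannot simply be omitted, as a variant of a function of Wachsmuth [11] shows.

**Example 1.** Let $X$ be the space of finitely supported real sequences with the $\ell^2$ norm, and let $\Phi(x)=\sum_{n\ge1} n^2x_n^2$. This function is the supremum of its continuous convex partial sums, so it belongs to $\Gamma_0(X)$. For each $v$ we have $\Phi(tv)=t^2\Phi(v)\le1$ when $t$ is small. Yet $\Phi$ is discontinuous at $0$, since the unit vectors $e_n$ satisfy $\Phi(e_n/n)=1$.

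## 3. The main result

**Theorem 1** (Ernst–Théra [3, Theorem 2]). *Let $X$ be a real Banach space, $\Phi\in\Gamma_0(X)$ and $\bar x\in\operatorname{Dom}\Phi$. Each of the following properties implies the other two.*

*(i) $\Phi$ is continuous at $\bar x$.*

*(ii) For every $\Psi\in\Gamma_0(X)$ finite at $\bar x$, formula (2) holds and the infimal convolution is exact.*

*(iii) For every $\Psi\in\Gamma_0(X)$ finite at $\bar x$, the sum rule (3) holds.*

*Proof of Theorem 1.* The first implication below is the new argument. The other two follow the classical proofs.

**(iii) ⇒ (i).** After translating the variable and subtracting a constant from $\Phi$, we may assume that $\bar x=0$ and $\Phi(0)=0$. Fix $v\ne0$ and put

$$\Psi(x)=\begin{cases}-\sqrt t&\text{if }x=tv\text{ with }0\le t\le1,\\ +\infty&\text{otherwise.}\end{cases}$$

This function is convex and continuous on its domain, a compact segment. So $\Psi\in\Gamma_0(X)$, and $\Psi(0)=0$.

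A subgradient $x^*$ of $\Psi$ at $0$ would satisfy $\langle v,x^*\rangle\le-1/\sqrt t$ for all $t\in(0,1]$, which is impossible. Hence $\partial\Psi(0)=\emptyset$, and (iii) gives $\partial(\Phi+\Psi)(0)=\emptyset$. In particular, $0$ does not minimize $\Phi+\Psi$. This means that

$$\Phi(tv)<\sqrt t\le1\qquad\text{for some }t\in(0,1].$$

Since $v\neq 0$ was arbitrary, Lemma 1 yields (i).

**(i) ⇒ (ii).** Fix $\Psi\in\Gamma_0(X)$ finite at $\bar x$, and $x^*\in X^*$. Put $\alpha=(\Phi+\Psi)^*(x^*)>-\infty$. By (1),

$$\alpha\le\Phi^*(y^*)+\Psi^*(x^*-y^*)\qquad\text{for all }y^*\in X^*.$$

We need one $y^*$ satisfying the reverse inequality, and may assume that $\alpha$ is finite. Consider the nonempty convex subsets of $X\times\mathbb R$

$$A=\{(x,s):s\ge\Phi(x)\},\qquad B=\{(x,s):s\le\langle x,x^*\rangle-\Psi(x)-\alpha\}.$$

By (i), $A$ has interior points. These satisfy $s>\Phi(x)$, whereas points of $B$ satisfy $s\le\Phi(x)$ by the definition of $\alpha$. The separation theorem therefore gives a nonzero pair $(y^*,\beta)\in X^*\times\mathbb R$ and $c\in\mathbb R$ such that

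$$\langle x,y^*\rangle-\beta s\le c\ \text{ on }A,\qquad \langle x,y^*\rangle-\beta s\ge c\ \text{ on }B.\tag{4}$$

Letting $s\to+\infty$ in $A$ shows that $\beta\ge0$. If $\beta=0$, then $\langle x,y^*\rangle\le c\le\langle\bar x,y^*\rangle$ on the neighbourhood $\operatorname{Dom}\Phi$ of $\bar x$. This forces $y^*=0$, a contradiction. We may thus rescale so that $\beta=1$, and (4) becomes

$$\Phi^*(y^*)\le c,\qquad\Psi^*(x^*-y^*)\le\alpha-c.$$

Adding these inequalities proves (2), with the infimum attained. The infimal convolution is then the conjugate of $\Phi+\Psi\in\Gamma_0(X)$, so it is proper, convex and weak\* lower semicontinuous.

**(ii) ⇒ (iii).** The inclusion $\supset$ in (3) follows by adding subgradient inequalities. Conversely, let $x^*\in\partial(\Phi+\Psi)(x)$. By (ii), we can write $x^*=y^*+z^*$ with $(\Phi+\Psi)^*(x^*)=\Phi^*(y^*)+\Psi^*(z^*)$. The equality case of (1) for $\Phi+\Psi$ then reads

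$$\big[\Phi(x)+\Phi^*(y^*)-\langle x,y^*\rangle\big]+\big[\Psi(x)+\Psi^*(z^*)-\langle x,z^*\rangle\big]=0.$$

Both brackets are nonnegative, so both vanish. By (1), $y^*\in\partial\Phi(x)$ and $z^*\in\partial\Psi(x)$. $\square$

We close with two remarks, neither of which is needed for the proof.

**Remark 1.** In [3], the equivalence of (ii) and (iii) is referred to [2]. Some care is needed here. The characterization in [2] concerns sublinear functions, and for a single general pair the sum rule does not imply exactness, even in Euclidean space [4]. The cycle above avoids this issue, because it derives (i) directly from (iii).

**Remark 2.** Ernst and Théra ask whether continuity remains necessary in locally convex spaces. We used completeness only to show that the closed, convex, symmetric, absorbing set $D$ is a neighbourhood of $0$. Barrelled spaces are by definition those in which every such set is a neighbourhood of $0$. Hence Theorem 1 holds, with the same proof, in every real barrelled Hausdorff locally convex space.

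The three-way equivalence does not extend to all normed spaces: the discontinuous function $\Phi$ of Example 1 satisfies (iii) with $\bar x=0$. Indeed, for $x\in X$ the finitely supported sequence $y^*=(2n^2x_n)_n$ belongs to $X^*$, and

$$\Phi(x+th)=\Phi(x)+t\langle h,y^*\rangle+t^2\Phi(h).$$

In particular $y^*\in\partial\Phi(x)$. If $\Psi\in\Gamma_0(X)$ and $x^*\in\partial(\Phi+\Psi)(x)$, then for $h\in X$ and $0<t\le1$,

$$\Psi(x+h)-\Psi(x)\ge\frac{\Psi(x+th)-\Psi(x)}{t}\ge\langle h,x^*-y^*\rangle-t\,\Phi(h).$$

Letting $t\to0$ gives $x^*-y^*\in\partial\Psi(x)$, and (3) follows.
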